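\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\T}{\mathcal{T}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kk}{\boldsymbol{k}}
\newcommand{\rr}{\boldsymbol{r}}
\newcommand{\out}{\T^{[\kk]}}
\newcommand{\rms}[1]{\|#1\|_{L^2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\mat}{mat}
\DeclareMathOperator{\opt}{opt}
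\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tucker}{Tucker}

\title{Sharp Dependence on the Tensor Order for the\\ Adaptive Sequential Core Interpolative Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The adaptive sequential algorithm of Zhang, Fornace, and Lindsey computes a core interpolative decomposition (CoreID) of an order-$d$ tensor by solving $d$ matrix column selection problems. Their error bound is exponential in $d$. We determine when this growth actually occurs. If $k$ columns per mode are drawn by determinantal sampling, the unmodified algorithm has mean squared error at most $8(k+1)/(k+1-2r)$ times that of the best Tucker approximation of rank $r$, for every $r\le k/2$, every shape, and every order. A similar bound holds after sketching with constant distortion. The threshold is sharp up to one column, since for $k\le 2r-2$ the worst-case error is exponential in $d$. For a general $C$-accurate selection rule, we lower the base of the exponential from $1+C$ to $(C+\sqrt{C^2+4})/2$ and show that this base is optimal. For randomly pivoted QR at fixed $r$, about $d^2$ columns per mode are sufficient for a bounded error ratio, and necessary up to a logarithm.
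\end{abstract}

\section{Introduction}

An interpolative decomposition (ID) approximates an array using some of its own entries. Sparsity, signs, and the meaning of the indices therefore pass to the compressed object. For a tensor $\T\in\R^{n_1\times\cdots\times n_d}$ and a target rank $\kk=(k_1,\ldots,k_d)$, the core interpolative decomposition asks for a Tucker approximation whose core is a subtensor:
\begin{equation}\label{eq:cid}
\text{(CoreID)}\qquad \min_{J_1,\ldots,J_d,\;X_1,\ldots,X_d}
\|\T-\tucker(\T_{J_1,\ldots,J_d},X_1^\top,\ldots,X_d^\top)\|.
\end{equation}
Here $J_i\subseteq[n_i]$ has $k_i$ elements, and the satellite matrices $X_i\in\R^{k_i\times n_i}$ are arbitrary.

Zhang, Fornace, and Lindsey \cite{ZFL} proposed to treat the modes one at a time, applying a matrix ID to a flattening of the current reconstruction. Suppose that each matrix ID is within a factor $C$ of the best approximation of rank $r_i$. Their main theorem \cite[Theorem 2.2]{ZFL} states that the output $\out$ satisfies\footnote{As we read it, the proof in \cite{ZFL} bounds the error of the last step by this quantity, and summing over the steps gives the factor $(1+C)^d-1$. We compare with the smaller, stated factor. Our proofs use neither.}
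\begin{equation}\label{eq:old}
\|\T-\out\|\le C(1+C)^{d-1}\,\|\T-\T^{(\rr)}\|,
\end{equation}
where $\T^{(\rr)}$ is a best Tucker approximation of rank $\rr$. The factor is free of the mode sizes, but it stays above $2^{d-1}$ as $C$ decreases to $1$. Remark 2.3 of \cite{ZFL} contrasts this with the factor $\sqrt d$ of the higher-order SVD (HOSVD), and attributes the difference to the satellites not being orthogonal.

We show that the true dependence on $d$ is decided by the column selection rule and by the amount of oversampling. Rules with nearly the same matrix guarantees can give a bounded error ratio in one case and an exponential one in another.

\subsection{Previous Works}

\textbf{Tucker approximation with a subtensor core.}
Minster, Saibaba, and Kilmer \cite{MSK} use strong rank-revealing QR and obtain a factor that grows with the number of entries of $\T$. Bounds for tensor CUR decompositions \cite{CHHN,CWW} involve the conditioning of the selected submatrices. The closest result to ours is \eqref{eq:old}. We know of no later improvement for this algorithm, and of no lower bound for it.

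\textbf{Orthogonal truncation.}
The HOSVD and its sequential version lose a factor of at most $\sqrt d$ \cite{DDV,VVM}. Fahrbach and Ghadiri \cite{FG} showed that this is tight when $\kk=\rr$. These methods do not produce a subtensor core.

\textbf{Determinantal sampling.}
Volume sampling, or determinantal point process (DPP) sampling, selects $k$ columns of a matrix with mean squared error at most $1+r/(k-r+1)$ times the best squared error of rank $r$ \cite{DRVW,GS}. It also satisfies exact first-moment identities \cite{DW,BBC,RK}. The matrix identities in Lemma~\ref{lem:matrix} come from this literature. What we add is their use across the modes of a tensor.

\textbf{Pivoted QR.}
Norm sampling (randomly pivoted QR) is analyzed in \cite{CETW}, with a recent improvement in \cite{Ep}, and nuclear maximization in \cite{FL}. Better matrix bounds reduce $C$ in \eqref{eq:old} but cannot remove the factor $2^{d-1}$. Our Proposition~\ref{prop:qr} follows the expected-residual method of \cite{CETW,EM}.

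\subsection{Our Contributions}

For this summary let $k_i=k$ and $r_i=r$. The error ratio is the root mean square error divided by $\|\T-\T^{(\rr)}\|$.
\begin{itemize}
\item \textbf{A threshold at $k=2r-1$ for DPP sampling.}
Let $\gamma=r/(k-r+1)$. The squared error ratio is at most $8(1+\gamma)(1+\gamma+\cdots+\gamma^{d-1})$ (Theorem~\ref{thm:main}). This is bounded in $d$ when $k\ge2r$. When $k\le2r-2$ the growth is exponential, and the rate $\gamma^d$ in the theorem is attained (Theorem~\ref{thm:lowdpp}).
\item \textbf{Sketching with constant distortion.}
The ratio remains bounded in $d$ when each flattening is compressed by a subspace embedding whose distortion does not shrink with $d$ (Theorem~\ref{thm:sketch}).
\item \textbf{The optimal base for a general selection rule.}
The factor in \eqref{eq:old} can be replaced by $1+g(C)^d$ with $g(C)=(C+\sqrt{C^2+4})/2$ (Theorem~\ref{thm:general}). No smaller base is possible (Theorem~\ref{thm:lowqr}).
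\item \textbf{Nearly matching bounds for norm sampling.}
For $k$ large compared with $r$, the worst ratio of norm sampling grows like $\exp(d\sqrt{r/k})$, up to constants and a factor $\sqrt{\log(k/r)}$ in the exponent. Exponential growth also occurs for every deterministic rule that depends only on the Gram matrix, including exhaustive search for the best columns.
\end{itemize}

\subsection{Notation and Outline}

Calligraphic letters denote tensors. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\rms{\Y}=(\E\|\Y\|^2)^{1/2}$. The flattening $\mat_i\Y$ has the mode-$i$ fibers of $\Y$ as its rows. An $n_i\times n_i$ matrix $K_i$ acts on these fibers, so that $\mat_i(K_i\Y)=(\mat_i\Y)K_i^\top$. Matrices acting on different modes commute. A best rank-$r$ approximation of a matrix $A$ is $A^{(r)}$. Given a reference rank $\rr$ with $1\le r_i\le k_i\le n_i$, we set
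\[
\opt(\Y)=\|\Y-\Y^{(\rr)}\|.
\]

A matrix ID rule returns a set $J$ of $k$ column indices of $A$ and the matrix $X=A_{:,J}^\dagger A$. If $\rank A\le k$, it returns a spanning set and makes no error. Otherwise, \emph{DPP sampling} draws $J$ with probability proportional to $\det(A_{:,J}^\top A_{:,J})$. The three pivoted QR rules choose one column at a time and project it out of the others. \emph{Norm sampling} chooses a column with probability proportional to its squared residual norm. \emph{Norm maximization} takes the largest residual column. \emph{Nuclear maximization} takes the column that most reduces the Frobenius error.

Section~\ref{sec:upper} contains the upper bounds and Section~\ref{sec:lower} the lower bounds. The proofs are in the appendices. All statements assume exact arithmetic.

\section{Error Bounds for Core Interpolative Decomposition}\label{sec:upper}

We first treat DPP sampling, then its sketched version, and then general matrix ID rules.

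\subsection{The Adaptive Sequential Approach with DPP Sampling}

Algorithm~\ref{alg} is the procedure of \cite{ZFL}. Their implementation replaces $A_i$ by a smaller matrix with the same Gram matrix, which does not affect the rules defined above.

\begin{algorithm}[h]
\caption{Adaptive sequential CoreID \cite{ZFL}}\label{alg}
\textbf{Input:} tensor $\T$, target rank $\kk$, rule \textsc{MatrixID}.\\
\textbf{Output:} $J_1,\ldots,J_d$ and $X_1,\ldots,X_d$, representing $\out=\T_d=\tucker(\T_{J_1,\ldots,J_d},X_1^\top,\ldots,X_d^\top)$.
\begin{algorithmic}[1]
\State $\T_0\gets\T$
\For{$i=1,\ldots,d$}
\State $A_i\gets\mat_i\T_{i-1}$
\State $J_i,X_i\gets\textsc{MatrixID}(A_i,k_i)$
\State Define $\T_i$ by $\mat_i\T_i=(A_i)_{:,J_i}X_i$
\EndFor
\end{algorithmic}
\end{algorithm}

The algorithm does not use $\rr$, so the following bound holds for all reference ranks at once.

\begin{theorem}\label{thm:main}
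Run Algorithm~\ref{alg} with DPP sampling, and put
\[
\gamma=\max_i\frac{r_i}{k_i-r_i+1},\qquad \Gamma_d=1+\gamma+\cdots+\gamma^{d-1}.
\]
Then
\begin{equation}\label{eq:main}
\E\|\T-\out\|^2\le 8(1+\gamma)\,\Gamma_d\,\|\T-\T^{(\rr)}\|^2 .
\end{equation}
In particular, if $k_i\ge2r_i$ for all $i$, then for every order $d$,
\begin{equation}\label{eq:free}
\E\|\T-\out\|^2\le 8\max_i\frac{k_i+1}{k_i+1-2r_i}\,\|\T-\T^{(\rr)}\|^2 .
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

Two facts drive the proof. First, when $k_i\ge2r_i$, step $i$ \emph{decreases} the expected squared distance to the tensors of rank $\rr$, by a fixed fraction of the squared error made in that step. The squared errors of all steps are thus paid for by the single quantity $\opt(\T)^2$. Second, although each interpolation map is an oblique projection, its mean
\[
K_i=\E\big[X_i^\top I_{J_i,:}\mid J_1,\ldots,J_{i-1}\big]
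\]
is a positive semidefinite contraction. This substitutes for orthogonality and lets the errors add in squares, up to a factor of $8$.

\begin{example}[Proportional oversampling]
Let $k_i=mr_i$ with $m\ge3$. Then \eqref{eq:free} gives
\[
\E\|\T-\out\|\le\sqrt{\frac{8m}{m-2}}\;\opt(\T).
\]
Example 2.4 of \cite{ZFL} gives $C(1+C)^{d-1}$ with $C=\sqrt{m/(m-1)}$, which is larger for every $d\ge3$. For $m=4$ and $d=10$, the factor drops from more than $1000$ to $4$.
\end{example}

The loss of a constant factor is due to the satellites. The selected core supports a nearly optimal approximation.

\begin{proposition}\label{prop:refit}
In the setting of Theorem~\ref{thm:main}, let $P_i$ be fixed orthogonal projectors of rank at most $r_i$, and let
$\widetilde\T=\tucker(\T_{J_1,\ldots,J_d},P_1K_1X_1^\top,\ldots,P_dK_dX_d^\top)$. Then
\[
\E\|\T-\widetilde\T\|^2\le\|\T-P_1\cdots P_d\T\|^2+6\gamma\,\Gamma_d\opt(\T)^2 .
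\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:refit}.\end{proof}

With optimal projectors and $k_i\ge 2r_i+6r_i/\varepsilon$, the right side is at most $(1+\varepsilon)\opt(\T)^2$. We do not claim that optimal projectors can be found efficiently. The index sets are chosen without them.

\subsection{Accelerating Algorithm~\ref{alg} with Random Sketching}

A matrix $S$ is a $\delta$-subspace embedding ($\delta$-SE) of $A$ if
\[
(1-\delta)A^\top A\preceq (SA)^\top SA\preceq(1+\delta)A^\top A .
\]
The sketched algorithm of \cite[Section 2.2]{ZFL} obtains both $J_i$ and $X_i$ from $\textsc{MatrixID}(S_iA_i,k_i)$. The sketch $S_i$ may depend on earlier steps, and $J_i$ is drawn with fresh randomness.

\begin{theorem}\label{thm:sketch}
Run the sketched algorithm with DPP sampling. Let $\Omega$ be the event that every $S_i$ is a $\delta$-SE of $A_i$. If
\[
\kappa=\frac{1-3\delta}{1+\delta}-2\max_i\frac{r_i}{k_i+1}>0,
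\]
then $\E\big[\mathbf 1_\Omega\,\|\T-\out\|^2\big]\le(8/\kappa)\opt(\T)^2$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

For instance, $\delta=1/7$ and $k_i\ge8r_i$ give the factor $32$ for all $d$. Only the embedding property is needed, so the structured sketches for CP and sparse tensors in \cite[Sections 2.3--2.4]{ZFL} can be used unchanged. Sampling $J_i$ then costs one SVD of $S_iA_i$ and $O(n_ik_i^3)$ further operations \cite{KT}.

\subsection{General Matrix ID Rules}

For other rules, it suffices to control the matrix error on one $r$-dimensional subspace.

\begin{definition}
A matrix ID rule is $(\theta,\omega)$-accurate at ranks $(k,r)$ if, for every matrix $A$ and every fixed orthogonal projector $P$ of rank at most $r$,
\[
\rms{(A-A_{:,J}X)P}\le\theta\|A-A^{(r)}\|+\omega\|A\| .
\]
\end{definition}

\begin{theorem}\label{thm:general}
Let $g(\theta)=(\theta+\sqrt{\theta^2+4})/2\le e^{\theta/2}$. If the rule in Algorithm~\ref{alg} is $(\theta_i,\omega_i)$-accurate at ranks $(k_i,r_i)$ for each $i$, then
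\[
\rms{\T-\out}\le\opt(\T)+\Big(\prod_{i=1}^dg(\theta_i)\Big)\Big(\opt(\T)+\|\T\|\sum_{i=1}^d\omega_i\Big).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:general}.\end{proof}

\begin{remark}
A rule whose error is at most $C\|A-A^{(r)}\|$, deterministically or in root mean square, is $(C,0)$-accurate. Its error ratio is therefore at most $1+g(C)^d$. This is smaller than the factor in \eqref{eq:old} for all $C\ge1$ and $d\ge4$. As $C\to1$, the base tends to the golden ratio instead of $2$.
\end{remark}

Unlike $C$, the parameter $\theta$ can tend to zero with oversampling.

\begin{proposition}\label{prop:qr}
Let $k\ge2r$, $\ell=\lfloor k/2\rfloor$, and $\omega=e^{-\ell/(2r)}$. At ranks $(k,r)$, norm sampling is $(2\sqrt{r/k},\omega)$-accurate and nuclear maximization is $((8r/k)^{1/4},\omega)$-accurate. If $k\ge4r^2$, norm sampling is also $(\sqrt{6r/k},0)$-accurate.
\end{proposition}
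\begin{proof}See Appendix~\ref{app:qr}.\end{proof}

\begin{example}[Norm sampling and nuclear maximization]
Let $k_i=k$, $r_i=r$, and $d\ge2$, and suppose that $\ell\ge2r\log(d\|\T\|/\opt(\T))$. The error ratio is at most $1+2e<7$ for norm sampling when $k\ge d^2r$, and for nuclear maximization when $k\ge d^4r/2$. With no condition on $\T$, norm sampling with $k\ge4r^2$ satisfies
\begin{equation}\label{eq:ns}
\rms{\T-\out}\le\Big(1+e^{d\sqrt{3r/(2k)}}\Big)\opt(\T).
\end{equation}
\end{example}

\section{Lower Bounds}\label{sec:lower}

Fix a matrix ID rule and integers $r\le k$. Let $W_d$ be the supremum of $\rms{\T-\out}/\opt(\T)$ over tensors of order $d$ and any shape, with $\opt(\T)>0$ and $(k_i,r_i)=(k,r)$ for all $i$. Define $W_d^*$ in the same way, except that the last mode is left uncompressed: $k_d=n_d$ and $r_d=\lfloor n_d/2\rfloor$. Theorems~\ref{thm:main} and~\ref{thm:general} cover both settings, and the second lets us identify exact growth rates. These are lower bounds for Algorithm~\ref{alg}, not for the minimum in \eqref{eq:cid}.

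\subsection{The Threshold for DPP Sampling}

\begin{theorem}\label{thm:lowdpp}
Use DPP sampling and let $\gamma=r/(k-r+1)$.
\begin{enumerate}
\item[(i)] If $k\le2r-2$, then $W_d^*\ge\gamma^{(d-1)/2}-1$ for $d\ge2$, and $W_d$ grows exponentially in $d$.
\item[(ii)] If $k=r=1$, then $W_d^*\ge\sqrt d/5$ for $d\ge2$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lowdpp}.\end{proof}

In both cases $W_d^*$ matches \eqref{eq:main} up to a factor independent of $d$.

\subsection{Other Matrix ID Rules}

\begin{theorem}\label{thm:lowqr}
There is an absolute constant $c>0$ for which the following hold.
\begin{enumerate}
\item[(i)] Let $r=1$, $C>1$, and $1<b<g(C)$. There are an integer $k$ and a deterministic rule, with $\|A-A_{:,J}X\|\le C\|A-A^{(1)}\|$ for all $A$, such that $W_d^*\ge b^{d-1}-1$ for all $d\ge2$.
\item[(ii)] Let $k\ge100r$ and $d\ge3$. For norm sampling,
\[
W_d\ge\exp\Big(c\,d\sqrt{\frac{r}{k\log(k/r)}}\Big)-1 .
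\]
For norm maximization, nuclear maximization, and selection of the best $k$ columns, $W_d\ge\exp(c\,d\sqrt{r/k})-1$.
\item[(iii)] Let $r=1$, $k\ge2$, and $d\ge3$. Every deterministic rule that chooses $J$ as a function of $A^\top A$ has $W_d\ge\exp(c\,d/k)-1$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lowqr}.\end{proof}

\begin{remark}
Fix $r$ and consider $k\ge100r$. By \eqref{eq:ns} and part (ii), norm sampling has a bounded error ratio with $k=O(d^2)$, and it needs $k=\Omega(d^2/\log d)$. DPP sampling needs only $k=2r$. It also outperforms the rule that makes the smallest possible error at every step. In our examples the errors of that rule reinforce one another, while the corresponding errors of DPP sampling have mean zero.
\end{remark}

\section{Conclusion}

With DPP sampling and twofold oversampling, the adaptive sequential CoreID is quasi-optimal with a constant independent of both the shape and the order of the tensor. Exponential growth returns when $k\le2r-2$, and it occurs for the pivoted QR rules however large the fixed oversampling is.

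We have not determined the best constant in \eqref{eq:free}, or whether the bound $4\sqrt d$ on the ratio at $k=2r-1$ has the right order when $r>1$. For nuclear maximization there remains a gap between the exponents $d(r/k)^{1/2}$ and $d(r/k)^{1/4}$.

\appendix
\section{Proofs of the upper bounds}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:sketch}}\label{app:main}

We treat both theorems together. The unsketched case is $S_i=I$ and $\delta=0$. The first lemma collects the matrix facts we need (cf.\ \cite{GS,BBC,RK}) and carries them through a sketch.

\begin{lemma}\label{lem:matrix}
Let $S$ be a $\delta$-SE of $A$ with $0\le\delta<1$. Let $(J,X)$ be the output of DPP sampling on $SA$, and put $\Delta=A-A_{:,J}X$. There are a symmetric matrix $0\preceq D\preceq I$ and a number $\lambda\ge0$, not depending on $J$, such that
\begin{enumerate}
\item[(a)] $\E\Delta=AD$;
\item[(b)] $\|AD^{1/2}\|_2^2\le\lambda$ and $\E\Delta^\top\Delta\preceq\lambda I$;
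\item[(c)] $\frac{1-\delta}{1+\delta}(k+1)\lambda\le\ip{A}{AD}\le(k+1)\lambda$ and $\E\|\Delta\|^2\le(k+1)\lambda$;
\item[(d)] if $\delta=0$, then $(k-r+1)\lambda\le\|A-A^{(r)}\|^2$ for all $r\le k$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\rank A\le k$, then $S\Delta=0$ and hence $\Delta=0$. Take $D=0$ and $\lambda=0$.

Otherwise write $B=SA$ and $G=B^\top B=V\diag(\mu)V^\top$ with $\mu_1\ge\mu_2\ge\cdots$. Let $\sigma_k$ be the $k$th elementary symmetric polynomial, and let $\mu_{-j}$ be $\mu$ without its $j$th entry. The function $\sum_{|J|=k}\det G_{J,J}=\sigma_k(\mu)$ is invariant under similarity. Computing its gradient in the standard basis and in the eigenbasis gives
\[
\sum_{|J|=k}I_{:,J}\adj(G_{J,J})I_{J,:}=V\diag\big(\sigma_{k-1}(\mu_{-j})\big)V^\top .
\]
Multiply on the right by $G/\sigma_k(\mu)$. If $G_{J,J}$ is singular, then $B_{:,J}\adj(G_{J,J})=0$, so its term vanishes. For the other terms, $X=G_{J,J}^{-1}G_{J,:}$. Since $\sigma_k(\mu)=\sigma_k(\mu_{-j})+\mu_j\sigma_{k-1}(\mu_{-j})$, we obtain
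\[
\E[I_{:,J}X]=I-D,\qquad D=V\diag\Big(\frac{\sigma_k(\mu_{-j})}{\sigma_k(\mu)}\Big)V^\top .
\]
This proves (a) and $0\preceq D\preceq I$.

The matrix $S\Delta$ is a least squares residual of $B$. Thus $(S\Delta)^\top S\Delta=B^\top S\Delta$, whose mean is $GD=D^{1/2}GD^{1/2}$. Put $\lambda_0=\sigma_{k+1}(\mu)/\sigma_k(\mu)$. The eigenvalues $w_j=\mu_j\sigma_k(\mu_{-j})/\sigma_k(\mu)$ of $GD$ satisfy
\[
w_j\le\min(\mu_j,\lambda_0),\qquad \sum_jw_j=(k+1)\lambda_0 .
\]
With $\lambda=\lambda_0/(1-\delta)$, parts (b) and (c) follow from the embedding inequalities. Finally, $(k+1)\lambda_0\le r\lambda_0+\sum_{j>r}\mu_j$, which is (d).
\end{proof}

Let $\Delta_i,D_i,\lambda_i$ be these quantities at step $i$. Let $\E_i$ denote expectation over $J_i$ given everything drawn earlier, including $S_i$. If some $S_i$ fails to be a $\delta$-SE, we freeze the process by setting $\Delta_j=0$, $D_j=0$, and $\lambda_j=0$ for $j\ge i$. The frozen process is bounded, satisfies (a)--(c), and agrees with the algorithm on $\Omega$. It therefore suffices to bound its error.

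Put $K_i=I-D_i$. Without sketching this is the mean interpolation map of Section~\ref{sec:upper}, with the convention, also used in Proposition~\ref{prop:refit}, that $K_i=I$ when $\rank A_i\le k_i$.

\begin{lemma}\label{lem:potential}
For each $i$,
\[
\E_i\opt(\T_i)^2\le\opt(\T_{i-1})^2-\Big(\frac{1-3\delta}{1+\delta}(k_i+1)-2r_i\Big)\lambda_i .
\]
\end{lemma}

\begin{proof}
We drop the index $i$ on $A,\Delta,D,\lambda,k,r$. A best rank-$\rr$ approximation of $\T_{i-1}$ is obtained by applying an orthogonal projector in each mode. Its flattening is $Z=QAP$, where $P$ is the projector of mode $i$ and $Q$ is the Kronecker product of the others. With $Q$ fixed, $P$ maximizes $\tr(PA^\top QA)$. We may therefore take $P$ to project onto $r$ leading eigenvectors of $A^\top QA$.

It follows that $N=Z^\top A=PA^\top QA$ is symmetric, has rank at most $r$, and satisfies $0\preceq N\preceq A^\top QA\preceq A^\top A$. By (a) and (b),
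\[
\E_i\ip{Z}{\Delta}=\tr(D^{1/2}ND^{1/2})\le r\,\|D^{1/2}A^\top AD^{1/2}\|_2\le r\lambda .
\]
The same tensor is a candidate approximation of $\T_i$, so
\[
\opt(\T_i)^2\le\|A-\Delta-Z\|^2=\opt(\T_{i-1})^2-2\ip{A}{\Delta}+2\ip{Z}{\Delta}+\|\Delta\|^2 .
\]
Take $\E_i$ and apply (a) and (c), noting that $2\frac{1-\delta}{1+\delta}-1=\frac{1-3\delta}{1+\delta}$.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $\Lambda=\sum_i(k_i+1)\E\lambda_i$. Then $\E\|\T-\T_d\|^2\le8\Lambda$.
\end{lemma}

\begin{proof}
By (a), we can write
\begin{equation}\label{eq:rec}
\T_i=K_i\T_{i-1}+\N_i,\qquad \mat_i\N_i=\E_i\Delta_i-\Delta_i,\qquad \E_i\N_i=0 .
\end{equation}
By (c), $v:=\sum_i\E\|\N_i\|^2\le\Lambda$. Split $\T_i=\M_i+\V_i$, where
\[
\M_i=K_i\cdots K_1\T,\qquad \V_0=0,\qquad \V_i=K_i\V_{i-1}+\N_i .
\]
Let $H_i=(I-K_i^2)^{1/2}$, and define a seminorm on random sequences of tensors by
\[
|\Y_\bullet|^2=\sum_{i=1}^d\E\|H_i\Y_{i-1}\|^2 .
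\]
The tensor $K_i\V_{i-1}$ is determined before $J_i$ is drawn, so it is uncorrelated with $\N_i$. Using $\|K_i\Y\|^2=\|\Y\|^2-\|H_i\Y\|^2$ and telescoping, we find
\[
|\M_\bullet|^2=\|\T\|^2-\E\|\M_d\|^2,\qquad |\V_\bullet|^2=v-\E\|\V_d\|^2 .
\]
Also $H_i^2\preceq2D_i$, so (c) gives $|\T_\bullet|^2\le2\Lambda$.

The $K_i$ act on different modes. For every outcome, their product is therefore a symmetric operator with spectrum in $[0,1]$. Since $(1-x)^2\le1-x^2$ on this interval, $\|\T-\M_d\|^2\le\|\T\|^2-\|\M_d\|^2$. Hence
\[
\rms{\T-\T_d}\le|\M_\bullet|+\rms{\V_d}\le|\T_\bullet|+|\V_\bullet|+\rms{\V_d}\le\sqrt{2\Lambda}+\sqrt{2v}\le\sqrt{8\Lambda}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sketch}]
The coefficient of $\lambda_i$ in Lemma~\ref{lem:potential} is at least $\kappa(k_i+1)$. Taking expectations and summing gives $\kappa\Lambda\le\opt(\T)^2$. Now apply Lemma~\ref{lem:sum}.
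\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $y_i=\E\opt(\T_i)^2$ and $x_i=(k_i-r_i+1)\E\lambda_i$. Since $\|A_i-A_i^{(r_i)}\|\le\opt(\T_{i-1})$, part (d) and Lemma~\ref{lem:potential} give
\[
0\le x_i\le y_{i-1},\qquad y_i\le y_{i-1}-(1-\gamma)x_i .
\]
Any sequences satisfying these inequalities have $\sum_{i=1}^dx_i\le\Gamma_dy_0$. This is clear for $d=1$. For $d>1$, induction and the identity $1-(1-\gamma)\Gamma_{d-1}=\gamma^{d-1}$ give
\[
\sum_{i=1}^dx_i\le x_1+\Gamma_{d-1}y_1\le\Gamma_{d-1}y_0+\gamma^{d-1}x_1\le\Gamma_dy_0 .
\]
As $r_i\le\gamma(k_i-r_i+1)$, we conclude that
\begin{equation}\label{eq:budget}
\sum_ir_i\E\lambda_i\le\gamma\,\Gamma_d\opt(\T)^2,\qquad \Lambda\le(1+\gamma)\Gamma_d\opt(\T)^2 .
\end{equation}
Lemma~\ref{lem:sum} yields \eqref{eq:main}. If $k_i\ge2r_i$ for all $i$, then $\gamma<1$ and $(1+\gamma)\Gamma_d\le\frac{1+\gamma}{1-\gamma}=\max_i\frac{k_i+1}{k_i+1-2r_i}$.
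\end{proof}

\subsection{Proof of Proposition~\ref{prop:refit}}\label{app:refit}

Write $P=P_1\cdots P_d$ and $K_{\le i}=K_1\cdots K_i$. Then $\widetilde\T=PK_{\le d}\T_d$, so
\[
\|\T-\widetilde\T\|^2=\|\T-P\T\|^2+\|P(\T-K_{\le d}\T_d)\|^2 .
\]
Telescoping with \eqref{eq:rec} gives
\[
\T-K_{\le d}\T_d=\sum_iK_{\le i-1}H_i^2\T_{i-1}-\sum_iK_{\le i}\N_i=:\mathcal A-\mathcal B .
\]
Fix an outcome and a unit tensor $\Z$ in the range of $P$. The tensors $\Z_i=H_iK_{\le i-1}\Z$ satisfy $\sum_i\|\Z_i\|^2\le1$ by telescoping, and $\mat_i\Z_i$ has rank at most $r_i$. By Lemma~\ref{lem:matrix}(b), $\|A_iH_i\|_2^2\le2\lambda_i$. Thus
\[
\ip{\Z}{\mathcal A}=\sum_i\ip{\mat_i\Z_i}{A_iH_i}\le\sum_i\|\Z_i\|\sqrt{2r_i\lambda_i}\le\Big(2\sum_ir_i\lambda_i\Big)^{1/2}.
\]
Maximizing over $\Z$ gives $\|P\mathcal A\|^2\le2\sum_ir_i\lambda_i$.

The terms of $P\mathcal B$ are martingale differences. By (b), $\E_i\|PK_{\le i}\N_i\|^2\le\E_i\|P_iK_i\N_i\|^2\le r_i\lambda_i$. Therefore
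\[
\E\|P(\mathcal A-\mathcal B)\|^2\le(\sqrt2+1)^2\sum_ir_i\E\lambda_i,
\]
and \eqref{eq:budget} finishes the proof because $(\sqrt2+1)^2<6$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

Let $\Z=\T^{(\rr)}$. Condition on the steps before $i$, put $Z=\mat_i\Z$, and let $P$ project onto the row space of $Z$. Set
\[
a=\|A_i(I-P)\|,\qquad b=\|(A_i-Z)P\| .
\]
Then $a^2+b^2=\|\T_{i-1}-\Z\|^2$ and $\|A_i-A_i^{(r_i)}\|\le a$.

We have $\mat_i\T_i=QA_i$, where $Q$ is the orthogonal projector onto the selected columns. In particular no step increases the norm, so $\|A_i\|\le\|\T\|$. Moreover,
\[
(QA_i-Z)(I-P)=QA_i(I-P),\qquad (QA_i-Z)P=(A_i-Z)P-(A_i-QA_i)P .
\]
The accuracy assumption now gives
\[
\big(\E_i\|\T_i-\Z\|^2\big)^{1/2}\le\sqrt{a^2+(b+\theta_ia+\omega_i\|\T\|)^2}\le g(\theta_i)\sqrt{a^2+b^2}+\omega_i\|\T\| ,
\]
because the spectral norm of $\left(\begin{smallmatrix}1&0\\\theta&1\end{smallmatrix}\right)$ is $g(\theta)=\exp(\operatorname{arsinh}(\theta/2))$. Take $L^2$ norms over the earlier steps, iterate, and use $\|\T-\T_d\|\le\opt(\T)+\|\T_d-\Z\|$. \qed

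\subsection{Proof of Proposition~\ref{prop:qr}}\label{app:qr}

Let $R_t$ be the Gram matrix of the residual after $t$ pivots, so that $0\preceq R_{t+1}\preceq R_t\preceq A^\top A$. Put $y_t=\tr R_t$ and $b=\|A-A^{(r)}\|^2$. We must bound $\E\tr(PR_k)$. With the convention $0/0=0$, norm sampling satisfies
\begin{equation}\label{eq:step}
\E[R_{t+1}\mid R_t]=R_t-R_t^2/y_t .
\end{equation}
Nuclear maximization takes the pivot that reduces the trace most, so it satisfies $y_{t+1}\le y_t-\|R_t\|^2/y_t$.

\emph{The first $\ell$ pivots.} The $r$ largest eigenvalues of $R_t$ sum to at least $y_t-b$. Hence $\|R_t\|^2/y_t\ge(y_t-b)_+^2/(ry_t)\ge(y_t-2b)/r$. For both rules it follows that
\begin{equation}\label{eq:trace}
\E y_{t+1}-2b\le(1-1/r)(\E y_t-2b),\qquad\text{so}\qquad \E y_\ell\le2b+\omega^2\|A\|^2 .
\end{equation}

\emph{The remaining pivots.} For norm sampling, condition on $R_\ell\ne0$ and let $x_t$ be the conditional mean of $\tr(PR_t)$ for $t\ge\ell$. We have $\tr(PR_t^2)\ge\|PR_tP\|^2\ge\tr(PR_t)^2/r$. By \eqref{eq:step} and Jensen's inequality, $x_{t+1}\le x_t-x_t^2/(ry_\ell)$. So $1/x_t$ increases by at least $1/(ry_\ell)$ per step while $x_t$ is positive, and
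\[
\E\tr(PR_k)\le\frac{r}{k-\ell}\,\E y_\ell\le\frac{2r}{k}\,\E y_\ell .
\]
For nuclear maximization, each of the last $k-\ell$ pivots lowers the trace by at least $\|R_k\|^2/y_\ell$. Thus $\|R_k\|^2\le y_\ell^2/(k-\ell)$, and
\[
\tr(PR_k)\le\sqrt r\,\|R_k\|\le\sqrt{2r/k}\;y_\ell .
\]
Inserting \eqref{eq:trace} and taking square roots proves the first two claims.

For the last claim we use the doubling bound of \cite[Lemma 5.5]{CETW}: norm sampling satisfies $\E y_r\le2^rb$. If $k\ge4r^2$, then $\ell\ge r^2+r$. Starting the recursion \eqref{eq:trace} at $t=r$ gives $\E y_\ell\le2b+e^{-r}2^rb\le3b$. \qed

\section{Proofs of the lower bounds}

\subsection{A product construction}

Let $U\in\R^{n\times r}$ have orthonormal columns and let $F\in\R^{n\times q}$, with $q\ge r$ and $n>k$. Assume that $G_s=sUU^\top+FF^\top$ is positive definite for $s>0$. When the Gram matrix is a multiple of $G_s$ and $J$ is selected, the matrix ID acts on fibers by
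\[
\Pi_J(s)=(G_s)_{:,J}\big((G_s)_{J,J}\big)^{-1}I_{J,:}.
\]
Pad $U$ with zero columns to obtain $\bar U\in\R^{n\times q}$, and define
\begin{equation}\label{eq:product}
\T=L\,\bar U^{\otimes m}\otimes e_1+F^{\otimes m}\otimes e_2,\qquad e_1,e_2\in\R^2 .
\end{equation}
We call the two terms its slices. The $m$ row indices form the first $m$ modes. The other indices will be arranged in one of three ways:
\begin{enumerate}
\item[(A)] as one uncompressed mode of size $2q^m$, so that $d=m+1$;
\item[(B)] if $q\le k$, as separate modes, so that $d=2m+1$;
\item[(C)] if $r\ge2$, with each column index written in binary, so that $d=m(1+\lceil\log_2q\rceil)+1$.
\end{enumerate}
Short modes are padded with zeros. In each arrangement the algorithm makes no error after step $m$, and the first slice has Tucker rank at most $\rr$. Hence $0<\opt(\T)\le\|F\|^m$. Arrangement (A) gives bounds on $W_d^*$, and the other two give bounds on $W_d$. In (B) and (C) we can reach any larger order by appending modes of rank one.

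\begin{lemma}\label{lem:amp}
Suppose that the law of $J$ depends only on the Gram matrix up to scale. Suppose also that, as $s\to\infty$, the probability of $J$ under $G_s$ tends to $p_J$, and that whenever $p_J>0$ we have $\Pi_J(s)\to\Pi_J$ with $\Pi_JU=U$. Put
\[
\rho=\sum_{J:\,p_J>0}p_J\|\Pi_JF\|^2/\|F\|^2 .
\]
Then the error ratio for \eqref{eq:product} has limit inferior at least $\rho^{m/2}-1$ as $L\to\infty$.
\end{lemma}

\begin{proof}
Fix $J_1,\ldots,J_m$ with $p_{J_i}>0$ and $\Pi_{J_i}F\ne0$. Step $i$ multiplies the $i$th factor of each slice by an interpolation matrix and leaves the other factors alone. Since $e_1\perp e_2$, the Gram matrix at step $i$ has the form $\alpha_iUU^\top+\beta_iFF^\top$.

By induction on $i$, both $\alpha_i/L^2$ and $\beta_i$ have positive finite limits. Indeed, this property gives $s=\alpha_i/\beta_i\to\infty$. The new factors then converge to $\bar U$ and $\Pi_{J_i}F$, which gives the property at the next step.

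The probability of the sequence therefore tends to $\prod_ip_{J_i}$, and the squared norm of the second slice of the output tends to $\prod_i\|\Pi_{J_i}F\|^2$. Summing over the finitely many sequences, the $L^2$ norm of that slice has limit inferior at least $\rho^{m/2}\|F\|^m$. The second slice of $\T$ has norm $\|F\|^m$, so the triangle inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lowdpp}}\label{app:lowdpp}

(i) Here $\gamma>1$ and $r\ge2$. We use a dominant subspace with a flat tail, a device of Osinsky described in \cite[Section 2]{KO}. Take $n\ge2r$ and choose $U$ so that any $r$ of its rows are independent. Let the columns of $F$ be an orthonormal basis of the orthogonal complement of its range. Then $G_s=I+(s-1)UU^\top$. Writing $U_J=U_{J,:}$ and letting $s\to\infty$ gives
\[
p_J\propto\det(U_J^\top U_J),\qquad \Pi_J=\big(UU_J^\dagger+I_{:,J}(I-U_JU_J^\dagger)\big)I_{J,:}.
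\]
So $\Pi_JU=U$ and $U^\top\Pi_J=U_J^\dagger I_{J,:}$. Consequently,
\[
\|\Pi_JF\|^2\ge\|U^\top\Pi_JF\|^2=\|U_J^\dagger\|^2-r .
\]
When every $U_J$ has full column rank, this distribution satisfies $\sum_Jp_J\|U_J^\dagger\|^2=r(n-r+1)/(k-r+1)$ \cite{AB,DW}. Hence $\rho\ge\gamma(n-k)/(n-r)$. Lemma~\ref{lem:amp} with arrangement (A) and $n\to\infty$ proves the bound on $W_d^*$. For $W_d$, fix $n$ large enough that $\rho>1$ and use arrangement (C).

(ii) Let $m=d-1$, $u=(1,1)^\top/\sqrt2$, $v=(1,-1)^\top/\sqrt2$, and
\[
\T=\sqrt m\,u^{\otimes m}\otimes e_1+v^{\otimes m}\otimes e_2 .
\]
Then $\|\T\|=\sqrt d$ and $0<\opt(\T)\le1$. For the Gram matrix $G=muu^\top+vv^\top$, either column $j$ gives $\Pi=Ge_je_j^\top/G_{jj}$ with
\[
\|\Pi u\|^2=\|\Pi v\|^2=1-\frac{2m}{(m+1)^2}.
\]
Both slices shrink equally, so each of the first $m$ Gram matrices is a multiple of $G$. Thus $\|\out\|\le e^{-m^2/(m+1)^2}\sqrt d\le e^{-1/4}\sqrt d$, and the error is at least $(1-e^{-1/4})\sqrt d\ge\sqrt d/5$. \qed

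\subsection{Proof of Theorem~\ref{thm:lowqr}}\label{app:lowqr}

Parts (i) and (ii) use the same matrices. Let $u=(u_1,u_2)^\top$ be a unit vector with positive entries, and put $v=(-u_2,u_1)^\top$ and $f=tu+v$. With $r$ copies of $u$ and of $f$, set
\[
U=\begin{pmatrix}\diag(u,\ldots,u)\\0\end{pmatrix}\in\R^{(k+r)\times r},\qquad
F=\diag(f,\ldots,f,\sqrt M I_{k-r})\in\R^{(k+r)\times k}.
\]
Then $G_s$ is block diagonal. It has $r$ \emph{pairs} of columns, each with Gram matrix $suu^\top+ff^\top$ of determinant $s$, and $k-r$ \emph{singletons} of squared norm $M$.

Suppose that only column $j$ of a pair is selected. As $s\to\infty$, the squared residual of the other column tends to $1/u_j^2$. The interpolation map of the pair tends to $ue_j^\top/u_j$, which fixes $u$. The contribution of this pair to $\|\Pi_JF\|^2-\|F\|^2$ is
\begin{equation}\label{eq:gain}
(t+v_j/u_j)^2-(t^2+1).
\end{equation}
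A fully selected block contributes $0$, and an omitted singleton contributes $-M$.

\textbf{Proof of (i).}
Choose $0<\theta<C$ with $g(\theta)>b$, and take $k$ large. The rule selects columns $2,\ldots,k+1$ if they meet the required error bound, and otherwise selects the best $k$ columns. By Lemma~\ref{lem:matrix}(c,d), the best columns meet the bound once $1+1/k\le C^2$.

Take $M=1$ and $u_2=1/(\theta\sqrt k)$. As $s\to\infty$, the eigenvalues of $G_s$ other than the largest have sum tending to $k$. The squared error from omitting column $1$ tends to $\theta^2k<C^2k$. So the rule omits column $1$ for all large $s$. With $t=x\sqrt k$,
\[
\rho=\frac{(t+\sqrt{\theta^2k-1})^2+k-1}{t^2+k}\longrightarrow\frac{(x+\theta)^2+1}{x^2+1}\qquad(k\to\infty).
\]
The maximum of the limit over $x\ge0$ is $g(\theta)^2$. Hence $\rho\ge b^2$ for suitable $x$ and $k$. Apply Lemma~\ref{lem:amp} with arrangement (A).

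\textbf{Proof of (ii).}
Take $u=(1,\sqrt2)^\top/\sqrt3$ and $t=200\sqrt{kM/r}$. Let $M=2$ for the three deterministic rules and $M=\log(k/r)$ for norm sampling. Put $h=2\sqrt2\,t-1\ge t$. Keeping only column $2$ of a pair leaves squared residual $3/2$, and \eqref{eq:gain} equals $h/2$. Keeping only column $1$ leaves squared residual $3$, and \eqref{eq:gain} equals $-h$. We claim that each pair contributes at least $t/100$ on average.

For large $s$, both greedy rules first select column $2$ of every pair, since it has the larger norm and leaves the smaller residual. They then select all singletons, because $2>3/2$. This is also the best subset: $r$ columns must be omitted, omitting a whole pair has unbounded cost, and the cheapest other omission costs $3/2$. So each pair contributes $h/2$, and the claim holds for these rules.

For norm sampling, in the limit the first $r$ pivots take one column from each pair. The choices are independent, and column $j$ has probability $u_j^2$. The $k$ remaining residual columns are orthogonal, so the other $k-r$ pivots are a weighted sample without replacement. Equivalently, give these columns independent exponential clocks with rates equal to their squared norms, and select the first $k-r$ that ring.

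Fix a pair, and let $\tau$ be the time of the $(k-r)$th ring among the other $k-1$ clocks. This time is independent of the pair's first pivot. The pair's remaining column is omitted exactly when its clock rings after $\tau$. Its mean contribution is therefore
\[
\frac23\cdot\frac h2\,\E e^{-3\tau/2}-\frac13\,h\,\E e^{-3\tau}
=\frac h3\,\E\big[e^{-3\tau/2}-e^{-3\tau}\big].
\]
Now $\tau>z$ exactly when at least $r$ of the other clocks have not rung by time $z$.
\begin{itemize}
\item At $z=2$, the mean number of such clocks is at most $re^{-3}+k(r/k)^2\le0.06r$. Markov's inequality gives $\Pr(\tau>2)\le0.06$.
\item At $z=1/2$, the number of such singletons is binomial with mean $(k-r)\sqrt{r/k}\ge9.9r$. Chebyshev's inequality gives $\Pr(\tau\le1/2)\le9.9/8.9^2<0.13$.
\end{itemize}
The function $e^{-3z/2}-e^{-3z}$ is nonnegative for $z\ge0$ and exceeds $0.04$ on $[1/2,2]$. The mean contribution is thus at least $(h/3)(0.8)(0.04)\ge t/100$, which proves the claim.

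At most $r$ singletons are omitted. Since $1\le M\le k/r$, we have $M\le t/200$ and $\|F\|^2\le rt^2+kM\le2rt^2$. For all four rules,
\[
\rho\ge1+\frac{r(t/100-M)}{2rt^2}\ge1+\frac1{400t}.
\]
Apply Lemma~\ref{lem:amp} with arrangement (B) and $m=\lfloor(d-1)/2\rfloor\ge d/4$.

\textbf{Proof of (iii).}
The rule need not be continuous, so we choose the factors adaptively and control the Gram matrices exactly. Let $n=k+1$ and $u=(1,\ldots,1)^\top/\sqrt n$. For $s>k$ and a unit vector $w\perp u$, put
\[
x=\sqrt{s-k}\,u-\sqrt{k/s}\,w,\qquad f=\sqrt k\,u+\sqrt{1-k/s}\,w .
\]
Let $F\in\R^{n\times k}$ consist of $f$ and an orthonormal basis of $\{u,w\}^\perp$. Then
\[
xx^\top+FF^\top=I+(s-1)uu^\top=:G_s,\qquad \|x\|^2=s-k+k/s,\qquad \|F\|^2=2k-k/s .
\]
None of these three quantities depends on $w$.

If column $j$ is omitted, the interpolation map is $\Pi=I-e_je_j^\top G_s^{-1}/(G_s^{-1})_{jj}$. Choose $w$ so that $e_j=u/\sqrt n-\sqrt{k/n}\,w$. As $s\to\infty$, we have $G_s^{-1}\to I-uu^\top$. The limit of $\Pi$ thus fixes $w^\perp$ and annihilates $e_j$, so it sends $w$ to $u/\sqrt k$. Consequently,
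\begin{equation}\label{eq:det}
\frac{\|\Pi x\|}{\|x\|}\to1,\qquad
\frac{\|\Pi F\|^2}{\|F\|^2}\to\frac{(\sqrt k+1/\sqrt k)^2+k-1}{2k}>1+\frac1{2k}.
\end{equation}

Build a tensor as in \eqref{eq:product} with arrangement (B), using $x_i/\|x_i\|$ and $F_i/\|F_i\|$ in place of the $i$th copies of $U$ and $F$. Then $\opt(\T)\le1$. Since all factors have unit norm, the squared norms $\alpha$ and $\beta$ of the two slices before step $i$ depend only on $L$ and the earlier factors. For large $L$ we can choose $s$ with $\|x\|^2/\|F\|^2=\alpha/\beta$. The Gram matrix at step $i$ is then $(\beta/\|F\|^2)G_s$, whatever $w$ and the later factors are. This determines the omitted column $j$, and we choose $w$ as above to define $x_i$ and $F_i$.

By induction and \eqref{eq:det}, each of the $m$ values of $s$ tends to infinity with $L$. For large $L$, the second slice of the output therefore has norm at least $(1+1/(2k))^{m/2}$, while that of the input has norm $1$. Taking $m=\lfloor(d-1)/2\rfloor$ proves (iii). \qed

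\end{document}
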